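# PAIRS TRADING WITH A RANDOM OPPORTUNITY COST

Claude

*Autonomous unpublished manuscript*

**Abstract**

An investor who holds a pair trade must decide when to close it. Lindberg (2014) proved that a take-profit barrier is optimal when the spread is an Ornstein–Uhlenbeck process, there is a stop-loss, and the opportunity cost is constant. We let the cost, the coefficients of the spread and the horizon depend on an exogenous random environment, which need not be Markovian, and we allow symmetric unimodal jumps. Under boundedness and nondegeneracy assumptions, a barrier rule is optimal provided that the cost never exceeds the drift of the spread at the stop-loss level. This condition is sharp: an arbitrarily small violation can split the continuation region into arbitrarily many pieces. The mean level and the cost may also respond monotonically to the Brownian noise of the spread, which covers a hidden break in the mean level satisfying the same condition. For finitely many Markovian regimes, finite jump intensity, infinite horizon and strict inequality in the condition, the free-boundary problem has exactly one solution, and this solution is the value function.

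*Keywords:* Optimal stopping; pairs trading; opportunity cost; stop-loss; random environment; regime switching

2020 Mathematics Subject Classification: Primary 60G40; 91G80

## 1. Introduction

In a pair trade, one asset is bought and a related one is sold short, in the hope that the spread between them will return to its usual level. The position is typically closed in one of two ways. Either the spread falls to a stop-loss level $B$, fixed in advance, or the investor decides that the remaining gain does not justify keeping capital in the trade. The second decision depends on what the capital could earn elsewhere, and this changes unpredictably while the trade is open.

For an Ornstein–Uhlenbeck spread with a stop-loss, the closing problem was solved by Ekström, Lindberg and Tysk [5]. Lindberg [10] added a constant opportunity cost. Entry decisions and transaction costs are treated in [8] and [14], and general time-homogeneous diffusions in [9]. A finite horizon, without a stop-loss, is studied in [6]. In [2] thresholds are optimized for a regime-switching spread, and [1] considers portfolio choice when the mean level is hidden. Larsson, Lindberg and Warfheimer [7] added symmetric jumps to the model of [5]. They proved a verification theorem with two side conditions, and left open the existence and uniqueness of a solution to the free-boundary problem.

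We consider a spread with dynamics
$$dX(t)=\mu(t)(\theta(t)-X(t))\,dt+\sigma(t)\,dW(t)+dJ(t),$$
where $J$ has symmetric unimodal jumps, and a cost rate $c(t)\ge0$. The coefficients are bounded, with $\mu$ and $\sigma$ bounded away from zero. They and the horizon are driven by an arbitrary environment independent of the noise, and $\theta$ and $-c$ may in addition increase with the increments of $W$. Our main result is that a take-profit barrier is optimal if
$$c(t)\le \mu(t)(\theta(t)-B)\quad\text{for all }t. \tag{1}$$
The model in [10] has constant coefficients, $\theta=0$ and $J=0$. There, (1) reads $B\le -c/\mu$, which contains the whole nontrivial case. To our knowledge, optimality of a barrier among all stopping times has not been proved before for a stop-loss problem of this generality.

The difficulty comes from the stop-loss. Without it, the excess value $V(x)-x$ is decreasing by pathwise comparison, as in [6]. With it, the excess value vanishes at $B$ and has a hump. In a random environment such humps are averaged over future scenarios, and single-crossing properties are generally lost under averaging; see [12]. We show instead that $(V(x)-x)/(x-B)$ is nonincreasing, a property which survives averaging. The proof propagates it through a backward induction, using classical facts on unimodal laws [4] and likelihood ratio ordering [13]. The same property yields a maximum principle for the free-boundary problem, and this settles the question in [7] when the jump density is unimodal.

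Section 2 states the problem. Section 3 solves it and shows that the barrier decreases with the cost and the stop-loss level. Section 4 treats a hidden break and regime switching, and Section 5 shows that (1) is sharp.

## 2. The optimal stopping problem

The *environment* is a Polish space $E$ with a Borel probability measure and a right-continuous filtration $(\mathcal G_t)$. Let $W$ be the coordinate process on Wiener space, and let $N$ be a Poisson random measure on $(0,\infty)\times\mathbb R\times(0,\infty)$ with Lebesgue intensity. We work on the product of the three spaces. The completed filtrations generated by $(\mathcal G,W,N)$ and by $(\mathcal G,W)$ are denoted by $(\mathcal F_t)$ and $(\mathcal H_t)$. Both are right-continuous, by independence. Let $\mathcal I$ be the set of continuous nondecreasing functions $h$ with $h(0)=0$.

We make the following assumptions, for every $e\in E$ and every path $w$ of $W$.

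**(A1)** The processes $\mu$ and $\sigma$ are $\mathcal G$-predictable and bounded, with $\mu\ge\mu_*>0$ and $\sigma\ge\sigma_*>0$. The horizon $T\in[0,\infty]$ is a $\mathcal G$-stopping time.

**(A2)** The jump part is
$$J(t)=\int_{(0,t]\times\mathbb R\times(0,\infty)} z\,\mathbf 1(v\le k(s,z))\,\tilde N(ds,dz,dv),$$
where $\tilde N$ is the compensated measure. The Lévy density $k(s,z)\ge0$ is $\mathcal G$-predictable, even in $z$ and nonincreasing in $|z|$, and $\int(z^2\wedge|z|)k(s,z)\,dz$ is bounded.

**(A3)** The processes $\theta$ and $c\ge0$ are bounded, progressively measurable functionals of $(e,w)$, and
$$\theta(t;e,w+h)\ge\theta(t;e,w),\qquad c(t;e,w+h)\le c(t;e,w),\qquad h\in\mathcal I.$$

The choice $k=0$ is allowed, and so is infinite jump activity. The inequalities in (A3) hold trivially when $\theta$ and $c$ depend on the environment only.

Let $X$ start from $X(t)=x>B$ and solve
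$$dX(s)=\mu(s)(\theta(s)-X(s))\,ds+dM(s),\qquad dM=\sigma\,dW+dJ .$$
Put $\tau_B=\inf\{s\ge t:X(s)\le B\}$ and $\zeta=\tau_B\wedge(T\vee t)$. The value function is
$$V(t,x)=\operatorname*{ess\,sup}_{t\le\tau\le\zeta}\mathbb E\Big[X(\tau)-\int_t^\tau c(s)\,ds\,\Big|\,\mathcal F_t\Big], \tag{2}$$
where $\tau$ runs over $\mathcal F$-stopping times. We set $V(t,x)=x$ for $x\le B$. For a progressively measurable process $b$, let
$$\tau^b=\inf\{s\ge t:X(s)\ge b(s)\}.$$
We call $\tau^b\wedge\zeta$ a *barrier rule*. The same barrier is to be used for all starting points.

## 3. The solution

We measure the spread from the stop-loss level, and put
$$Y=X-B,\quad y=x-B,\quad a=\mu(\theta-B),\quad f(s,y)=a(s)-c(s)-\mu(s)y .$$
Then $dY=(a-\mu Y)\,ds+dM$, and (1) says that $a\ge c$. Lemma 1 below shows that $\tau_B$ is integrable. The martingale $M$ is the sum of a square-integrable martingale whose predictable variation grows at a bounded rate and a martingale whose expected total variation grows at a bounded rate. Optional sampling therefore gives
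$$U(t,y):=V(t,x)-x=\operatorname*{ess\,sup}_{t\le\tau\le\zeta}\mathbb E\Big[\int_t^\tau f(s,Y(s))\,ds\,\Big|\,\mathcal F_t\Big]. \tag{3}$$
Solutions started from $y$ and $y'$ differ by
$$Y^{y'}(s)-Y^{y}(s)=(y'-y)\exp\Big(-\int_t^s\mu(r)\,dr\Big). \tag{4}$$
Hence, by (2), $y+U(t,y)$ is nondecreasing in $y$. This comparison also applies to $\mathcal F_t$-measurable starting points.

**Lemma 1.** *Assume (A1)–(A3). There are constants $C$ and $K$ such that, for all $t\ge0$ and $y>0$,*
$$\mathbb E\Big[\int_t^{\tau_B}(1+Y(s))\,ds\,\Big|\,\mathcal F_t\Big]\le C(1+y),\qquad 0\le U(t,y)\le C,$$
*and $U(t,y)=0$ if $y\ge K$.*

*Proof.* We take $t=0$ and suppress the conditioning. Let $a^*$ be a bound for $|a|$. If $s+1<\tau_B$, then
$$0<Y(s+1)\le Y(s)+a^*+M(s+1)-M(s).$$
Given $\mathcal F_s$ and the environment, the increment of $M$ is the sum of a centered Gaussian variable of variance at least $\sigma_*^2$ and an independent symmetric variable. So for each $R$ there is $p_R>0$ such that
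$$p_R\,\mathbb P(s<\tau_B,\ Y(s)\le R)\le\mathbb P(s<\tau_B\le s+1). \tag{5}$$
Both the integral of the right-hand side over $s\ge0$ and its sum over the integers are at most 1. Since $f\le a^*\mathbf 1(Y\le a^*/\mu_*)$ before $\tau_B$, we get $\mathbb E\int_0^{\tau_B}f^+ds\le C_0$ for a constant $C_0$. Thus $U\le C_0$.

Let $m_n=\sup_{r\le1}|M(n+r)-M(n)|$, so that $\mathbb E[m_n\mid\mathcal F_n]$ is bounded. On $\{n<\tau_B\}$, variation of constants gives
$$Y(n+r)\le e^{-\mu_*r}Y(n)+a^*+2m_n,\qquad 0\le r\le1. \tag{6}$$
Put $e_n=\mathbb E[Y(n);\,n<\tau_B]$. Then
$$\mathbb P(n<\tau_B)\le \mathbb P(n<\tau_B,\ Y(n)\le R)+e_n/R,\qquad e_{n+1}\le e^{-\mu_*}e_n+C_1\mathbb P(n<\tau_B).$$
Choose $R$ with $e^{-\mu_*}+C_1/R<1$ and sum over $n$, using (5). This gives $\sum_n(e_n+\mathbb P(n<\tau_B))\le C(1+y)$, and the first claim follows from (6).

Finally, choose $R>0$ and a smooth nonincreasing function $\varphi$ with $|\varphi'|\le1/2$, equal to $C_0$ on $(-\infty,-R]$ and to $0$ on $[0,\infty)$. Let $y>R$, and let $\rho$ be the first time that $Y\le y-R$. Before $\rho$, the sum of $f$ and the drift of $\varphi(Y-y)$ is at most $C_2-\mu Y/2$. This is negative if $y\ge K$, for a suitable $K$.

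The bound $C_0$ on the conditional expectation of the future integral of $f^+$ holds at all deterministic times, and hence at $\rho$ by right continuity. Therefore, for $y\ge K$ and $\tau\le\zeta$,
$$\mathbb E\int_0^\tau f\,ds\le\mathbb E\Big[\int_0^{\tau\wedge\rho}f\,ds+\varphi(Y(\tau\wedge\rho)-y)\Big]\le\varphi(0)=0. \qquad\square$$

Let $\mathcal S$ be the convex cone of functions $u:\mathbb R\to[0,\infty)$ which vanish on $(-\infty,0]$ and for which $u(y)/y$ is nonincreasing on $(0,\infty)$. If $u\in\mathcal S$ vanishes at some $y>0$, then it vanishes on $[y,\infty)$.

A law is *symmetric unimodal* if it is a mixture of uniform laws on intervals $[-r,r]$, $r\ge0$. By Khinchine's theorem this includes every even density that is nonincreasing in $|z|$. The class is closed under mixtures, weak limits and, by Wintner's theorem, convolution; see [4, Chapter 1]. Approximation by compound Poisson laws then shows that, given the environment, each increment of $J$ is symmetric unimodal.

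**Lemma 2.** (i) *If $u\in\mathcal S$ is bounded and $\eta$ is symmetric unimodal, then $\mathbb E[u(y+\eta)]/y$ is nonincreasing in $y>0$.*

(ii) *Let $g$ be bounded and measurable, with $g(\cdot,z)\in\mathcal S$ for each $z$ and $g(y,\cdot)$ nondecreasing for each $y$. If $\xi$ is a nondegenerate centered Gaussian variable, then $\mathbb E[g(y+\xi,\xi)]/y$ is nonincreasing in $y>0$.*

*Proof.* (i) We may assume that $\eta$ is uniform on $[-r,r]$ with $r>0$. Since $u(y)=\int_0^\infty y\,\mathbf 1(u(y)/y>l)\,dl$ for $y>0$, we may also assume that $u(y)=y\mathbf 1(0<y<\kappa)$ for some $\kappa$. Then
$$4r\,\mathbb E[u(y+\eta)]=\big(((y+r)\wedge\kappa)^2-((y-r)^+)^2\big)^+ .$$
Where $y+r\ge\kappa$, the right-hand side is nonnegative and nonincreasing. Where $y+r<\kappa$, its ratio to $y$ is $(y+r)^2/y$ for $y\le r$ and $4r$ for $y\ge r$, which is nonincreasing. The claim follows by continuity.

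(ii) We use a one-step Doob transform. Let $\phi$ be the density of $\xi$, let $m(y)=\mathbb E(y+\xi)^+$, and let $\xi_y$ have density $(y+z)^+\phi(z)/m(y)$. Then
$$\frac{\mathbb E[g(y+\xi,\xi)]}{y}=\frac{m(y)}{y}\;\mathbb E\Big[\frac{g(y+\xi_y,\xi_y)}{y+\xi_y}\Big]. \tag{7}$$
The factor $m(y)/y=1+\mathbb E(y+\xi)^-/y$ is nonincreasing.

Let $0<y<y'$. The ratio $(y+z)^+/(y'+z)$ is nondecreasing in $z>-y'$, so $\xi_y$ is stochastically larger than $\xi_{y'}$. The density of $y+\xi_y$ is proportional to $v^+\phi(v-y)$, and $\phi(v-y')/\phi(v-y)$ increases in $v$. So $y+\xi_y$ is stochastically smaller than $y'+\xi_{y'}$.

Realize $\xi_y$ and $\xi_{y'}$ as quantile functions of a single uniform variable. Then the inequalities $\xi_y\ge\xi_{y'}$ and $y+\xi_y\le y'+\xi_{y'}$ hold simultaneously. Since $g(v,z)/v$ is nonincreasing in $v$ and nondecreasing in $z$, the last factor in (7) is nonincreasing too. $\square$

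**Lemma 3.** *Assume (A1)–(A3) and (1). For each $t$, the function $U(t,\cdot)$ has an $\mathcal H_t$-measurable version which belongs to $\mathcal S$ and for which $y+U(t,y)$ is nondecreasing. It can be taken $\mathcal G_t$-measurable if $\theta$ and $c$ do not depend on $W$. The excess value of a position started at time $t$ from an $\mathcal F_t$-measurable point $Y(t)>0$ is $U(t,Y(t))$.*

*Proof.* Let $U_L$ be given by (3) with the further restriction $\tau\le t+L$. By Lemma 1, $U_L(t,y)\to U(t,y)$ in $L^1$ as $L\to\infty$. We fix $L$ and discretize.

*Step 1: a discrete problem.* Let $t_j=t+jL/n$. With all integrals taken over $(t_j,t_{j+1}]$, put
$$r_j=1-\int\mu\,ds,\quad A_j=\int a\,ds,\quad C_j=\int c\,ds,\quad \xi_j=\int\sigma\,dW,\quad \eta_j=\int dJ .$$
We take $n$ so large that $0<r_j<1$. By (1), $A_j\ge C_j\ge0$. Define $Y_0=y$ and
$$Y_{j+1}=r_jY_j+\xi_j+A_j+\eta_j.$$
Let $\kappa$ be the first index $j$ such that $j=n$, or $t_j\ge T$, or $Y_j\le0$, or $j\ge1$ and $r_{j-1}Y_{j-1}+\xi_{j-1}\le0$. Thus the stop-loss is checked twice in each step. Stopping at index $j$ pays $\sum_{i<j\wedge\kappa}R_i$, where
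$$R_i=-(1-r_i)Y_i+(A_i-C_i)\mathbf 1(r_iY_i+\xi_i>0).$$

Let $\nu_j$ be the law of $\eta_j$ given the environment. By backward induction, the value of this problem is $u_0(y)$, where $u_n=0$, all $u_j$ vanish on $(-\infty,0]$, and
$$g_j(y)=\mathbf 1(y>0)\Big(A_j-C_j+\int u_{j+1}(y+A_j+z)\,\nu_j(dz)\Big),$$
$$u_j(y)=\mathbf 1(t_j<T)\Big(\mathbb E\big[g_j(r_jy+\xi_j)-(1-r_j)y\,\big|\,\mathcal H_{t_j}\big]\Big)^+,\qquad y>0. \tag{8}$$
We compute the expectation in (8) by integrating the environment against a regular conditional distribution given $\mathcal G_{t_j}$, and the increments of $W$ after $t_j$ against Wiener measure. In this way $u_j$ is a bounded function, defined for all $(y,e,w)$. It does not depend on $w$ if $\theta$ and $c$ do not.

*Step 2: the induction.* We claim that

(a) $u_j\in\mathcal S$;

(b) $y+u_j(y)$ is nondecreasing on $\mathbb R$;

(c) $u_j(y;e,w+h)\ge u_j(y;e,w)$ for $h\in\mathcal I$.

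Suppose that this holds for $j+1$. We first check the same properties for $g_j$. Let $v(y)=\int u_{j+1}(y+z)\nu_j(dz)$. For $y>0$,
$$\frac{g_j(y)}{y}=\frac{A_j-C_j}{y}+\frac{v(y+A_j)}{y+A_j}\Big(1+\frac{A_j}{y}\Big),$$
so $g_j\in\mathcal S$ by Lemma 2(i). Since $\nu_j$ is centered, we also have, for $y>0$,
$$y+g_j(y)=\int\big(y+A_j+z+u_{j+1}(y+A_j+z)\big)\,\nu_j(dz)-C_j .$$
A shift of $w$ by $h\in\mathcal I$ does not decrease $A_j$ or $u_{j+1}$, and does not increase $C_j$. Hence $g_j$ satisfies (b) and (c).

Now fix the environment and the path of $W$ up to $t_j$. For $s\ge t_j$, write
$$W(s)-W(t_j)=W^\circ(s)+\xi_jh_j(s),\qquad h_j(s)=\frac{\int_{t_j}^{s\wedge t_{j+1}}\sigma\,dr}{\int_{t_j}^{t_{j+1}}\sigma^2\,dr}.$$
The Gaussian process $W^\circ$ is independent of $\xi_j$, and $h_j$, extended by zero before $t_j$, belongs to $\mathcal I$. For fixed $W^\circ$, property (c) shows that $g_j$ is a nondecreasing function of $\xi_j$. By Lemma 2(ii), the average of $g_j(r_jy+\xi_j)/y$ over $\xi_j$ is nonincreasing in $y$. This is preserved when we average over the remaining variables, subtract the mean of $1-r_j$, and take the positive part. This proves (a).

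For $y>0$ and $t_j<T$, we can rewrite (8) as
$$y+u_j(y)=\max\big\{y,\ \mathbb E[r_jy+\xi_j+g_j(r_jy+\xi_j)\mid\mathcal H_{t_j}]\big\},$$
which gives (b). A shift of the past by $h$ shifts the whole path by $h(\cdot\wedge t_j)\in\mathcal I$ and leaves $\xi_j$ unchanged. This gives (c).

*Step 3: convergence.* By (4), $\tau_B$ is pathwise nondecreasing in $y$, so it has at most countably many discontinuities. By Fubini's theorem, there is a set $D\subset(0,\infty)$ of full measure such that, for $y\in D$, the map $y'\mapsto\tau_B(y')$ is almost surely continuous at $y$.

Fix $y\in D$. Comparison with starting points slightly below $y$ shows, by (4), that $Y$ is bounded away from zero on $[t,s]$ for every $s<\tau_B$. Comparison with starting points slightly above $y$ shows that $Y$ is strictly negative on some interval inside every right neighborhood of $\tau_B$.

The discretization error satisfies
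$$Y_{j+1}-Y(t_{j+1})=r_j(Y_j-Y(t_j))+\int_{t_j}^{t_{j+1}}\mu(s)(Y(s)-Y(t_j))\,ds .$$
As $Y$ is càdlàg, $\max_j|Y_j-Y(t_j)|\to0$ almost surely. Also $\max_j|\xi_j|\to0$. It follows that $t_\kappa\to\zeta\wedge(t+L)$. The indicator in $R_i$ equals one for $i<\kappa-1$, and therefore
$$\max_{j\le n}\Big|\sum_{i<j\wedge\kappa}R_i-\int_t^{t_j\wedge\zeta}f(s,Y(s))\,ds\Big|\to0\quad\text{almost surely}.$$
The left-hand side is dominated by a multiple of the integrable variable $1+\sup_{[t,t+L]}|Y|$. Rounding a stopping time up to the grid changes the integral of $f$ by at most $O(1/n)$ times the same variable. Hence $u_0(y)\to U_L(t,y)$ in $L^1$.

Consequently, for $y\in D$, the variable $U(t,y)$ has the asserted measurability. For $y<y'$ in $D$, properties (a) and (b) and Lemma 1 give, almost surely,
$$-(y'-y)\le U(t,y')-U(t,y)\le\frac{y'-y}{y}\,U(t,y)\le C\,\frac{y'-y}{y}. \tag{9}$$
Take versions on a countable dense subset of $D$ and extend them continuously to $(0,\infty)$. The value (2) is monotone in the starting point. Squeezing between points of the countable set shows that the extension gives the excess value at every starting point, deterministic or $\mathcal F_t$-measurable. $\square$

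**Theorem 1.** *Assume (A1)–(A3) and (1). There is a bounded $\mathcal H$-progressively measurable process $b\ge B$ such that, for every $t\ge0$ and $x>B$, almost surely,*
$$V(t,x)>x\quad\text{if and only if}\quad x<b(t),$$
*and the barrier rule $\tau^*=\tau^b\wedge\zeta$ is the smallest optimal stopping time in (2). Moreover, $(V(t,x)-x)/(x-B)$ is nonincreasing in $x>B$. If $\theta$ and $c$ depend only on the environment, then $b$ is progressively measurable for the completion of $\mathcal G$.*

*Proof.* At rational times $s$, take the versions in Lemma 3, and define
$$\hat U(t,y)=\limsup_{s\downarrow t,\ s>t,\ s\in\mathbb Q}U(s,y),\qquad b(t)=B+\inf\{y>0:\hat U(t,y)=0\}. \tag{10}$$
A right upper limit of adapted variables along a countable dense set is progressively measurable for a right-continuous filtration [3, Theorem IV.17]. Outside one null set, and for all $t$, the function $\hat U(t,\cdot)$ belongs to $\mathcal S$, satisfies (9), and vanishes on $[K,\infty)$. Thus $B\le b\le B+K$, and for $y>0$,
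$$\hat U(t,y)=0\quad\text{if and only if}\quad B+y\ge b(t). \tag{11}$$
In particular, $b$ has the stated measurability.

Fix $(t,x)$ and let $\Gamma(s)=\int_t^{s\wedge\zeta}f(r,Y(r))\,dr$. This process is continuous and constant after the finite time $\zeta$, and $\mathbb E\sup|\Gamma|<\infty$ by Lemma 1. Under these conditions its Snell envelope $S$ has a right-continuous version, and $\inf\{s\ge t:S(s)=\Gamma(s)\}$ is the smallest optimal stopping time [11, Theorem 2.2].

By Lemma 3, $S(s)-\Gamma(s)=U(s,Y(s))$ for rational $s\in[t,\zeta)$. The right continuity of $S$ and $Y$, together with the bound (9), which is uniform in time, gives
$$S(s)-\Gamma(s)=\hat U(s,Y(s))\quad\text{for all }s\in[t,\zeta).$$
Taking $s=t$ shows that $\hat U(t,y)$ is a version of $U(t,y)$; on $\{T\le t\}$ both vanish. Since $S(\zeta)=\Gamma(\zeta)$, the theorem follows from (11). $\square$

The monotonicity in $B$ and $c$ proved in [10] extends to the random barrier.

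**Theorem 2.** *Consider two models as in Theorem 1, with the same $\mu,\sigma,k$ and the same noise. Suppose that $B\le B'$, $c\le c'$, $\theta\ge\theta'$ and $T\ge T'$. Then, almost surely, $b(t)\ge b'(t)$ at every time at which $b'(t)>B'$.*

*Proof.* If both spreads start from $x>B'$, then $X\ge X'$. Any stopping time admissible in the second model is thus admissible in the first, and earns at least as much there. So $V\ge V'$ at all rational times, and the claim follows from (10) and (11). $\square$

## 4. Two Markovian models

### 4.1. A hidden break in the mean level

A fall in the spread may be noise, or it may indicate that the mean level has moved. Let $\mu,\sigma,d>0$ and $c\ge0$ be constants, let $T=\infty$, and suppose that
$$dX(t)=\mu\big(-d\,\mathbf 1(t\ge\Theta)-X(t)\big)\,dt+\sigma\,d\tilde W(t).$$
The break time $\Theta$ is independent of the Brownian motion $\tilde W$. It equals zero with probability $\pi\in(0,1)$, and is otherwise exponential with rate $\nu$. The investor observes only $X$. Let $\Pi(t)$ be the posterior probability of $\{\Theta\le t\}$.

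**Corollary 1.** *If $B\le-d-c/\mu$, there is a bounded nonincreasing function $b$ on $(0,1)$ such that it is optimal to close the trade the first time that $X(t)\le B$ or $X(t)\ge b(\Pi(t))$.*

*Proof.* Observing $X$ is equivalent to observing $-\mu d(t-\Theta)^++\sigma\tilde W(t)$. This is Shiryaev's disorder model [11, Section 22]. With $\gamma=\mu d/\sigma$ and the innovation Brownian motion $W$,
$$dX=\mu(-d\,\Pi-X)\,dt+\sigma\,dW,\qquad d\Pi=\nu(1-\Pi)\,dt-\gamma\Pi(1-\Pi)\,dW.$$
For $\ell=\log((1-\Pi)/\Pi)$, Itô's formula gives
$$d\ell=\big(-\nu(1+e^\ell)+\tfrac12\gamma^2\tanh(\ell/2)\big)\,dt+\gamma\,dW .$$
The drift is locally Lipschitz, bounded above, and bounded on each left half-line. So the equation has a unique global solution for every continuous driving path, and $X$ and $W$ generate the same filtration.

The difference $\Delta$ of the solutions driven by $w+h$ and by $w$ satisfies $d\Delta=\alpha(t)\Delta\,dt+\gamma\,dh$ with $\alpha$ locally bounded. Hence $\Delta\ge0$ when $h\in\mathcal I$ and $\Delta(0)\ge0$. It follows that $\theta=-d\,\Pi$ satisfies (A3). Condition (1) holds by assumption, so Theorem 1 applies.

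By the Markov property, $U(t,y)=u(y,\Pi(t))$ for a deterministic function $u$. The comparison just made shows that $u$ is nonincreasing in $\pi$. The expected payoff of a fixed stopping rule based on $X$ is affine in $\pi$, so $u$ is convex, and hence continuous, in $\pi\in(0,1)$. Therefore $\hat U(t,y)=u(y,\Pi(t))$ for all $t$, and (10) gives the result. $\square$

### 4.2. Regime switching

Let the environment be a Markov chain $Z$ on $\{1,\dots,n\}$ with generator $(q_{ij})$, and let $T=\infty$. In state $i$ the coefficients are $\mu_i,\sigma_i>0$, $\theta_i$, $c_i\ge0$, and a Lévy density $k_i$ as in (A2) with $\lambda_i=\int k_i\,dz<\infty$. The free-boundary problem is
$$\frac{\sigma_i^2}2V_i''+\mu_i(\theta_i-x)V_i'+\int\big(V_i(x+z)-V_i(x)\big)k_i(z)\,dz+\sum_jq_{ij}V_j=c_i\quad\text{on }(B,b_i), \tag{12a}$$
$$V_i(x)=x\quad\text{for }x\notin(B,b_i), \tag{12b}$$
$$V_i'(b_i-)=1. \tag{12c}$$
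A solution consists of numbers $b_i\in(B,\infty)$ and continuous functions $V_i$ on $\mathbb R$ whose restrictions to $[B,b_i]$ are $C^2$. No inequalities are imposed.

**Theorem 3.** *If $c_i<\mu_i(\theta_i-B)$ for all $i$, then (12) has exactly one solution. It satisfies $V(t,x)=V_{Z(t)}(x)$, and the barrier in Theorem 1 is $b(t)=b_{Z(t)}$.*

*Proof.* Put $u_i(y)=V_i(B+y)-B-y$, $\beta_i=b_i-B$, $a_i=\mu_i(\theta_i-B)$ and $\Lambda_i=\lambda_i-q_{ii}$. Then (12a) becomes
$$\frac{\sigma_i^2}2u_i''+(a_i-\mu_iy)u_i'-\Lambda_iu_i+F_i=0\quad\text{on }(0,\beta_i), \tag{13}$$
where
$$F_i(y)=a_i-c_i-\mu_iy+(k_i*u_i)(y)+\sum_{j\ne i}q_{ij}u_j(y).$$

*Existence.* By the Markov property and Theorem 1, $U(t,y)=u_{Z(t)}(y)$ and $b(t)=B+\beta_{Z(t)}$. Here $u_i\in\mathcal S$ is continuous on $(0,\infty)$ and positive exactly on $(0,\beta_i)$, with $\beta_i<\infty$. We have $\beta_i>0$ because $f>0$ near $y=0$. As $y\downarrow0$, the Brownian part forces $\tau_B\downarrow0$, so $u_i(y)\le a^*\mathbb E\tau_B\to0$. Thus $u_i$ and $F_i$ are continuous.

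Let $Y^\circ$ be the diffusion of regime $i$ without jumps, and let $\rho$ be its exit time from a bounded interval $I\subset(0,\infty)$. Stop the Snell envelope at the earlier of $\rho$ and the first jump of $Z$ or $J$. That jump occurs at rate $\Lambda_i$, independently of $W$, so
$$u_i(y)\ge\mathbb E_y\Big[\int_0^\rho e^{-\Lambda_is}F_i(Y^\circ(s))\,ds+e^{-\Lambda_i\rho}u_i(Y^\circ(\rho))\Big],\qquad y\in I. \tag{14}$$
Equality holds for $I=(0,\beta_i)$, since the envelope is a martingale up to $\tau^*$. Hence $u_i$ is the $C^2[0,\beta_i]$ solution of (13) with zero boundary values. Taking $y=\beta_i$ and $I=(\beta_i-\varepsilon,\beta_i+\varepsilon)$ in (14) gives
$$0\ge-O(\varepsilon^2)+\big(\tfrac12+o(1)\big)u_i(\beta_i-\varepsilon).$$
So $u_i'(\beta_i-)=0$, which is (12c).

*Uniqueness.* Let $(u_i,\beta_i)$ now come from any solution of (12). Each $u_i$ is Lipschitz on $\mathbb R$ and $C^1$ on $(0,\infty)$. So $F_i\in C^1(0,\infty)$ and $u_i\in C^3(0,\beta_i)$. Write
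$$\mathcal Du=u-yu'=-y^2(u/y)',\qquad p_i=\mathcal Du_i.$$
Each $p_i$ is continuous on $(0,\infty)$, tends to zero at $0$, and vanishes on $[\beta_i,\infty)$.

We claim that all $p_i$ are nonnegative. If not, their joint minimum $-m<0$ is attained for some $i$ at some $y_0\in(0,\beta_i)$. Let $\tilde u=u_i+m\mathbf 1_{(0,\infty)}$. Since $\mathcal D\tilde u\ge0$ and $\tilde u(y)/y\to0$ at infinity, we have $\tilde u\in\mathcal S$. The conditions $p_i=-m$, $p_i'=0$ and $p_i''\ge0$ at $y_0$ give
$$u_i'(y_0)=\tilde u(y_0)/y_0\ge0,\qquad u_i''(y_0)=0,\qquad u_i'''(y_0)\le0 .$$
Furthermore, for $y>0$,
$$(k_i*u_i)(y)+m\lambda_i=(k_i*\tilde u)(y)+m\int_y^\infty k_i(z)\,dz .$$
By Lemma 2(i), the ratio of the right-hand side to $y$ is nonincreasing. Hence $\mathcal D(k_i*u_i)+m\lambda_i\ge0$. Applying $\mathcal D$ to (13) and evaluating at $y_0$, we find
$$0=-\frac{\sigma_i^2}2y_0u_i'''+a_iu_i'+\big(\mathcal D(k_i*u_i)+m\lambda_i\big)+\sum_{j\neq i}q_{ij}(p_j+m)+(a_i-c_i).$$
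The last term is positive and the others are nonnegative. This contradiction proves the claim.

It follows that every $u_i$ belongs to $\mathcal S$. By Lemma 2(i), $F_i(y)/y$ is strictly decreasing. Since $u_i\ge0$ and $u_i(\beta_i)=u_i'(\beta_i)=0$, equation (13) gives
$$F_i(\beta_i)=-\tfrac12\sigma_i^2u_i''(\beta_i-)\le0.$$
Thus $F_i<0$ on $(\beta_i,\infty)$. Also $u_i>0$ on $(0,\beta_i)$. Otherwise $u_i$, and then $F_i$, would vanish on an interval.

On $[0,\infty)$ each $u_i$ is $C^1$ with a bounded, piecewise continuous second derivative. Itô's formula and Lemma 1 therefore give, for $\tau\le\tau_B$ and $Z(0)=i$,
$$\mathbb E\int_0^\tau f\,ds=u_i(y)-\mathbb E\,u_{Z(\tau)}(Y(\tau))+\mathbb E\int_0^\tau F_{Z(s)}(Y(s))\,\mathbf 1(Y(s)>\beta_{Z(s)})\,ds .$$
The right-hand side is at most $u_i(y)$, with equality when $\tau$ is the first time that $Y(s)\notin(0,\beta_{Z(s)})$. So $u_i$ is the excess value function, and $\beta_i$ is its first positive zero. $\square$

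For $n=1$, $\theta=0$ and $k=0$, this is the nontrivial case of [10, Theorem 1]. For $n=1$ and $\theta=c=0$, problem (12) is the free-boundary problem of [7]. Thus, when the jump density is symmetric unimodal, that problem has a unique solution, and both side conditions of the verification theorem in [7] hold automatically. This covers the truncated normal density, for which computations in the preprint version of [7] had suggested that one side condition might fail.

## 5. The condition on the cost

In [10] there are two cases: a barrier rule is optimal if $c<-\mu B$, and immediate liquidation is optimal if $c\ge-\mu B$. We now show that the barrier structure can be lost whenever the environment is allowed to mix the two cases. Throughout this section, $k=0$ and $T=\infty$. A *regime* is a quadruple $(\mu,\sigma,\theta,c)$ with $\mu,\sigma>0$ and $c\ge0$.

Fix a regime $0$ with $c_0>a_0$, and let $f_0(y)=a_0-c_0-\mu_0y$. Fix also regimes $1,\dots,n$ with $c_j<a_j$, and weights $\omega_j>0$. Let $u_j$ be the excess value function when regime $j$ prevails forever. By Theorem 3, it is continuous and positive exactly on a bounded interval $(0,\beta_j)$.

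For small $\delta>0$, consider the following environment. Regime $0$ prevails until time $\delta$, when an independent draw is revealed. With probability $\omega_j\delta$, regime $j$ then prevails forever, and otherwise regime $0$ persists. Put
$$\bar u=\sum_j\omega_ju_j,\qquad H=\bar u+f_0 .$$

**Lemma 4.** *Fix $y_0>0$. For all sufficiently small $\delta$ the following hold. If $H(y_0)>0$, then $U(0,y_0)>0$. If $H(y_0)<0$, then $\tau=0$ is the only optimal stopping time from $y_0$.*

*Proof.* Holding the position until $\delta\wedge\tau_B$ and acting optimally afterwards earns $\delta H(y_0)+o(\delta)$. This proves the first claim.

For the second, choose $\gamma$ with $\bar u(y_0)<\gamma<-f_0(y_0)$. Let $\mathcal L$ be the generator of $Y$ in regime $0$, and let $\psi(s,y)=\gamma s+\alpha(y-y_0)^2$. For small enough $r\in(0,y_0)$, $\alpha>0$ and $\varepsilon>0$, we have
$$\bar u\le\gamma\quad\text{and}\quad\partial_s\psi+\mathcal L\psi+f_0\le-\varepsilon\qquad\text{when }|y-y_0|\le r.$$
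Take $\delta$ so small that $\delta\sup\bar u\le\alpha r^2$. Let $\rho$ be the first time that $|Y-y_0|=r$. For $\tau\le\tau_B$, put $\vartheta=\tau\wedge\rho\wedge\delta$.

The draw is independent of $Y(\delta)$ and $\{\tau\ge\delta\}$, which are determined before time $\delta$. Since $f_0<0$ on $(0,\infty)$, it follows that
$$\mathbb E\int_0^\tau f\,ds\le\mathbb E\Big[\int_0^\vartheta f_0\,ds+\delta\bar u(Y(\delta))\mathbf 1(\tau\ge\delta)\Big]\le\mathbb E\Big[\int_0^\vartheta f_0\,ds+\psi(\vartheta,Y(\vartheta))\Big]\le-\varepsilon\,\mathbb E\vartheta .$$
The right-hand side is negative unless $\tau=0$ almost surely. $\square$

**Theorem 4.** (i) *Let $\mathcal P$ be a set of regimes. Consider all models satisfying (A1)–(A3) whose coefficients depend only on the environment and take values in $\mathcal P$. A barrier rule is optimal in every such model if and only if either $c\le\mu(\theta-B)$ throughout $\mathcal P$, or $c\ge\mu(\theta-B)$ throughout $\mathcal P$.*

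(ii) *Let $\mu,\sigma>0$ be constant, $\theta=0$ and $B<0$. For every $\varepsilon>0$ and every $n$, there is a cost process independent of $W$, with values in $[0,-\mu B+\varepsilon]$, for which $\{x>B:V(0,x)>x\}$ has at least $n$ connected components.*

*Proof.* (i) In the first case Theorem 1 applies. In the second, $f\le0$ and the barrier $b\equiv B$ is optimal.

If neither case holds, $\mathcal P$ contains regimes $0$ and $1$ as above. Take $y_1\in(0,\beta_1)$, and choose $\omega_1$ so that $H(y_1)>0$. Since $H(0+)=a_0-c_0<0$, there is $y_0\in(0,y_1)$ with $H(y_0)<0$. Take $\delta$ small enough for Lemma 4 to apply at both points. An optimal barrier rule must stop at once from $y_0$. By (4) it then stops at once from $y_1$, which is not optimal.

(ii) Let $c_0=-\mu B+\varepsilon$, so that $f_0(y)=-\varepsilon-\mu y$. By [10, equations (4) and (5)], the barrier $b$ for a constant cost $c<-\mu B$ is the unique root in $(B,\infty)$ of
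$$\int_B^b(c+\mu x)\,e^{-\mu x^2/\sigma^2}\int_B^xe^{\mu z^2/\sigma^2}\,dz\,dx=0 .$$
For fixed $b>B$ the left-hand side is positive at $c=-\mu B$. Hence the root tends to $B$ as $c\uparrow-\mu B$.

Put $y_0'=\infty$. For $j=1,\dots,n$, choose in turn:

- a cost $c_j\in[0,-\mu B)$ with $\beta_j<y_{j-1}'$;
- a point $y_j\in(0,\beta_j)$;
- a weight $\omega_j$ with $\omega_ju_j(y_j)>\varepsilon+\mu y_j$;
- a point $y_j'\in(0,y_j)$ with $\sum_{l\le j}\omega_lu_l(y_j')<\varepsilon$.

The functions $u_l$ with $l>j$ vanish at $y_j'$. So $H(y_j)>0>H(y_j')$ for all $j$, where $y_1>y_1'>y_2>\dots>y_n'$. Lemma 4, applied at these $2n$ points, completes the proof. $\square$

The monotonicity in (A3) cannot be dropped either. Let $\sigma=1$, $\theta=0$ and $B=-1/\mu$, so that $a=1$. Let $c(t)=0$ if $t>1$ and $W(1)<-2$, and let $c(t)=1$ otherwise. Then (1) holds. From $y=1$, the event $W(1)<-2$ forces $\tau_B\le1$. So $f<0$ before $\tau_B$, and only immediate liquidation is optimal. From $y=2$, holding until $2\wedge\tau_B$ has positive expected excess gain when $\mu$ is small. Indeed, as $\mu\to0$, the process $Y$ converges to $2+t+W(t)$, which with positive probability stays positive on $[0,2]$ while $W(1)<-2$. Thus no barrier rule is optimal.
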